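# A Short Convergence Analysis of Target Transfer Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Target transfer Q-learning (TTQL) uses the Q-function of a solved task as the update target in a new task whenever a safe condition holds. The main theorem of Wang et al. (2018) states that TTQL converges and gives three rates, according to whether the discounted error ratio $\gamma\beta$ is below, at or above $1/2$. We give a short, self-contained proof. Summing the updates leaves an unweighted sum of i.i.d. noise, and after taking an $L^p$ norm the rates follow by telescoping. We obtain the stated rates, with no additional logarithm, for every pair $(\gamma,\beta)\neq(1/2,1)$. At the remaining pair we show that the stated rate is false: its factor $\sqrt{\ln n}$ must be replaced by $\ln n$, which is what our proof gives. The stated rate holds there too when optimal actions are unique.

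## Introduction

Q-learning (Watkins 1989) repeatedly moves an estimate of the optimal Q-function towards a target computed from that same estimate. Early targets are therefore poor. If a similar task has already been solved, its Q-function may be a better target. Wang et al. (2018) built TTQL on this observation. Their Theorem 4 bounds its error in terms of the discount factor $\gamma$ and the ratio $\beta$ between the error of the target and the error of the current estimate.

Their argument unrolls the error recursion into products of step sizes, applies a weighted Hoeffding inequality, and estimates the weights in two further theorems. It also has a gap. After maximizing over state-action pairs, the noise is evaluated at a pair that depends on the noise itself. It need not be centered, so Hoeffding's inequality does not apply.

We sum the updates before maximizing. The resulting inequality, (4) below, bounds the error by the initial error, a plain i.i.d. sum, and the past errors of the targets. The safe condition bounds each target error in two ways: by the current error, and by the distance between the tasks. Substituting each bound in turn proves the theorem. Apart from standard facts about $L^p$ norms and the Borel–Cantelli lemma, we use only Hoeffding's lemma for one bounded variable.

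One case of the original statement is false, namely $\gamma=1/2$, $\beta=1$. We prove the sharp replacement and give a counterexample in a separate section, on which the main proof does not depend.

## Related Work

Szepesvári (1997) and Even-Dar and Mansour (2003) studied the slow convergence of Q-learning with step size $1/n$. Azar et al. (2011) used the fact that this step size averages sampling errors in their analysis of speedy Q-learning. Chen et al. (2020) treat general contractions with a smoothed Lyapunov function.

The simplest earlier analyses we know, and the closest to ours, are the following two.

Wainwright (2019) evaluates the sampling noise at the optimal Q-function, which makes it i.i.d. We use this decomposition, as do Wang et al. He then uses monotonicity to enclose the error with three auxiliary sequences, and unrolls their recursions. His rate corollaries exclude the step size $1/n$, and the switching update of TTQL is not monotone in general.

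Chandak (2026), following Bravo and Cominetti (2024), subtracts an averaged noise sequence and derives a drift inequality for the resulting auxiliary iterates. He then applies martingale concentration with a union bound over time. His results cover more general noise and hold at all times simultaneously. They use rescaled step sizes, and the high-probability error bound has an extra factor $\sqrt{\ln n}$.

Our i.i.d. sum, divided by $n$, plays the role of the averaged noise in these works. The simplification comes from taking its $L^p$ norm before solving any recursion. What remains is a deterministic inequality of the classical Gronwall type. We need no auxiliary iterates, order comparison, products of step sizes or martingale inequality, and the rates need no union bound over time.

Our counterexample uses duplicated actions to produce overestimation, as in the lower bound of Li et al. (2021). Zhang and Xie (2026) show that such ties can change the order of the bias at constant step size. Linearization at a unique optimal policy, used in Proposition 2, is standard; see Devraj and Meyn (2020).

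## Q-Learning Background

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process with rewards $r(s,a)\in[0,1]$ and $0<\gamma<1$. Put $D=|\mathcal S||\mathcal A|$, and let $\|\cdot\|$ be the maximum norm. The optimal Q-function $Q^*$ takes values in $[0,1/(1-\gamma)]$ and is the fixed point of the Bellman operator
$$(TQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_b Q(s',b).$$

As in Wang et al., sampling is synchronous. At step $k$, each pair $(s,a)$ receives an independent sample $s'_k(s,a)\sim P(\cdot|s,a)$. Define
$$(T_kQ)(s,a)=r(s,a)+\gamma\max_b Q(s'_k(s,a),b),$$
$$\xi_k=T_kQ^*-Q^*,\qquad S_m=\xi_1+\dots+\xi_m .$$
Two facts follow directly from the definitions.

* For every $Q$, we have $\|T_kQ-T_kQ^*\|\le\gamma\|Q-Q^*\|$.
* The $\xi_k$ are i.i.d. and centered. Each coordinate lies in an interval of length $\sigma=\gamma/(1-\gamma)$.

## Target Transfer Q-Learning

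Given a deterministic $Q_1$ and targets $Q'_k$, the update with step size $1/(k+1)$ is
$$(k+1)Q_{k+1}=kQ_k+T_kQ'_k. \tag{1}$$
Write $E_k=\|Q_k-Q^*\|$. Let $Q_{\rm src}$ be the optimal Q-function of the source task, and let $\Delta=\|Q_{\rm src}-Q^*\|$.

TTQL takes $Q'_k=Q_{\rm src}$ if the **safe condition** $\Delta\le E_k$ holds, and $Q'_k=Q_k$ otherwise. Hence
$$\|Q'_k-Q^*\|=\min(\Delta,E_k). \tag{2}$$

The error ratio at step $k$ is $\|Q'_k-Q^*\|/E_k$. The rates of Wang et al. are expressed through a bound $\beta\in[0,1]$ on these ratios up to time $n$. The ratios are random, so this hypothesis is an event:
$$G_n=\{\|Q'_k-Q^*\|\le\beta E_k\text{ for all }k\le n\}.$$
For TTQL with $\beta=1$, it always holds.

Put $\rho=\gamma\beta$. Their Theorem 4 asserts that TTQL converges and that, under this hypothesis and with high probability,
$$E_n=O\big(n^{\rho-1}E_1+R_n\big),\qquad
R_n=\begin{cases}
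n^{-1/2}, & \rho<1/2,\\
n^{-1/2}\sqrt{\ln n}, & \rho=1/2,\\
n^{\rho-1}, & 1/2<\rho<1.
\end{cases} \tag{3}$$

## Convergence Rate of TTQL

Sum (1) over $k<n$ and subtract $nQ^*$:
$$n(Q_n-Q^*)=(Q_1-Q^*)+S_{n-1}+\sum_{k<n}(T_kQ'_k-T_kQ^*).$$
Thus, on every sample path and for any choice of targets,
$$nE_n\le E_1+\|S_{n-1}\|+\gamma\sum_{k<n}\|Q'_k-Q^*\|. \tag{4}$$
Theorem 1 bounds the last sum using $E_k$, and Theorem 2 bounds it using $\Delta$. Theorem 3 combines them.

Fix $\delta\in(0,1)$ and put
$$p=\ln(3D/\delta),\qquad L=\sigma\sqrt p,\qquad N(X)=\big(\mathbb E|X|^p/\delta\big)^{1/p}.$$
Since $p>1$, $N$ is a norm on random variables. It satisfies $N(1)=\delta^{-1/p}\le e$. By Markov's inequality, $|X|\le N(X)$ with probability at least $1-\delta$.

**Theorem 1.** *For any choice of targets in (1), any $\beta\in[0,1]$ and any $n\ge2$,*
$$N(E_n\mathbf 1_{G_n})\le n^{\rho-1}\Big(6E_1+L\sum_{k<n}k^{-1/2-\rho}\Big). \tag{5}$$
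*In particular, the right side bounds $E_n\mathbf 1_{G_n}$ with probability at least $1-\delta$.*

The proof needs the usual moment form of Hoeffding's inequality, which we derive for completeness.

**Lemma 1.** *For $m\ge1$, we have $N(\|S_m\|)\le L\sqrt m$.*

*Proof.* Hoeffding's lemma (Hoeffding 1963) states that a centered variable $X$ lying in an interval of length $\sigma$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/8}$ for all real $\lambda$. Take $\lambda=2\sqrt{p/m}/\sigma$. Using independence and summing over coordinates and signs gives $\mathbb Ee^{\lambda\|S_m\|}\le2De^{p/2}$. Since $x^p\le(p/(e\lambda))^pe^{\lambda x}$ for $x\ge0$, and $2\sqrt e>e$,
$$\mathbb E\|S_m\|^p\le2D\Big(\frac{L\sqrt m}{2\sqrt e}\Big)^p\le\delta\,(L\sqrt m)^p.\qquad\square$$

*Proof of Theorem 1.* Let $u_k=N(E_k\mathbf 1_{G_k})$. Multiply (4) at time $m+1$ by $\mathbf 1_{G_{m+1}}$ and apply $N$. The events $G_k$ decrease, so the triangle inequality and Lemma 1 give
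$$(m+1)u_{m+1}\le B_m:=eE_1+L\sqrt m+\rho\sum_{k\le m}u_k\qquad(m\ge1).$$
For $m\ge2$ we have $u_m\le B_{m-1}/m$ and $\sqrt m-\sqrt{m-1}\le m^{-1/2}$. Therefore
$$B_m\le(1+\rho/m)B_{m-1}+Lm^{-1/2}.$$
Divide by $m^\rho$ and use $1+\rho/m\le e^{\rho/m}\le(1-1/m)^{-\rho}$:
$$\frac{B_m}{m^\rho}\le\frac{B_{m-1}}{(m-1)^\rho}+Lm^{-1/2-\rho}.$$
Sum this over $2\le m<n$. As $B_1\le2eE_1+L\le6E_1+L$ and $nu_n\le B_{n-1}$, we obtain (5). $\square$

The second substitution requires no recursion.

**Theorem 2.** *For TTQL and any $n\ge2$, with probability at least $1-\delta$,*
$$E_n\le\frac{E_1}{n}+\frac{L}{\sqrt n}+\gamma\Delta. \tag{6}$$
*On the same event, for every $\beta\in[0,1]$ with $\Delta\le\beta E_n$,*
$$E_n\le\frac1{1-\gamma\beta}\Big(\frac{E_1}{n}+\frac L{\sqrt n}\Big). \tag{7}$$

*Proof.* By (2), each target error in (4) is at most $\Delta$. By Lemma 1, $\|S_{n-1}\|\le L\sqrt n$ with probability at least $1-\delta$. This proves (6). For (7), bound $\gamma\Delta$ by $\gamma\beta E_n$ and rearrange. $\square$

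We can now prove the main theorem.

**Theorem 3.** *TTQL with the safe condition satisfies $E_n\to0$ almost surely. Moreover, let $\beta\in[0,1]$ with $(\gamma,\beta)\ne(1/2,1)$, and let $n\ge2$. With probability at least $1-\delta$, if $G_n$ holds then*
$$E_n\le C_\rho\big(n^{\rho-1}E_1+LR_n\big),$$
*where $R_n$ is as in (3) and $C_\rho$ depends only on $\rho$. For $(\gamma,\beta)=(1/2,1)$, the same holds with $R_n$ replaced by $n^{-1/2}\ln n$.*

*Proof.* Suppose $\beta<1$. On $G_n$, (2) shows that either $E_n=0$ or $\Delta\le\beta E_n$. In both cases Theorem 2 gives (7). This implies all three rates, since $1/n\le n^{\rho-1}$ and $n^{-1/2}\le2R_n$.

Suppose $\beta=1$. Apply Theorem 1 with
$$\sum_{k<n}k^{-1/2-\rho}\le\begin{cases}
n^{1/2-\rho}/(1/2-\rho), & \rho<1/2,\\
1+\ln n, & \rho=1/2,\\
1+1/(\rho-1/2), & \rho>1/2.
\end{cases}$$

Finally, take $\beta=1$ and $\delta=n^{-2}$. Then $G_n$ always holds, $L=O(\sqrt{\ln n})$, and the bound tends to zero. The Borel–Cantelli lemma gives almost sure convergence. $\square$

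We add three comments.

**(1) The constants do not depend on the source task.** This matters because, when $\Delta>0$, transfer eventually stops. The case $\beta<1$ then describes a finite initial phase, about which a purely asymptotic bound would say nothing.

**(2) Transfer is faster than (3) suggests.** At any step where the safe condition holds, (7) gives order $n^{-1/2}$, whatever the discount factor.

**(3) The ratio may be read off the run.** The proof uses one exceptional event for all $\beta<1$ and one for $\beta=1$. With probability at least $1-2\delta$, we may therefore take $\beta$ to be the largest error ratio that actually occurred up to time $n$.

## Discussion for the Critical Case

We now show that the exception in Theorem 3 is necessary and that tied actions cause it. Throughout this section $\gamma=1/2$ and $e_k=Q_k-Q^*$. Theorem 1 with $\beta=1$ and $\delta=1/3$, for which $p>2$, gives
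$$\mathbb E E_n^2=O\big((\ln n)^2/n\big). \tag{8}$$

**Proposition 1.** *There is an instance of TTQL with two states, two actions and $\gamma=1/2$, and a constant $c>0$, such that for all large $n$,*
$$\mathbb P\big(E_n\ge c\,n^{-1/2}\ln n\big)\ge c.$$
*Hence, for $\delta<c$, (3) fails at $(\gamma,\beta)=(1/2,1)$ whatever the implied constant.*

*Proof.* Let $\mathcal S=\mathcal A=\{0,1\}$ and $r(s,a)=s$, and let every transition be uniform. Then $Q^*(s,a)=s+1/2$. Give the source task zero rewards, so that $Q_{\rm src}=0$ and $\Delta=3/2$. Start from $Q_1(s,a)=s+1$. By induction, $Q_k(s,a)\in[s,s+1]$. Thus $E_k\le1/2$ and no transfer occurs.

With $v_k(s)=\max_ae_k(s,a)$, the update becomes
$$(k+1)e_{k+1}(s,a)=ke_k(s,a)+\xi_k(s,a)+\tfrac12v_k(s'_k(s,a)), \tag{9}$$
where the $\xi_k(s,a)$ are independent and uniform on $\{-1/4,1/4\}$.

We first bound the difference $d_n(s)=e_n(s,0)-e_n(s,1)$ from below. Summing (9) gives
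$$nd_n(s)=\big(S_{n-1}(s,0)-S_{n-1}(s,1)\big)+\tfrac12\sum_{k<n}\big(v_k(s'_k(s,0))-v_k(s'_k(s,1))\big).$$
The first term is a sum of $n-1$ centered i.i.d. variables of variance $1/8$. By the central limit theorem, its expected absolute value is at least a positive constant times $\sqrt n$ for large $n$. The second term is a martingale whose $k$th increment is at most $E_k$ in absolute value. By (8), its second moment is at most $\sum_{k<n}\mathbb EE_k^2=o(n)$. Hence there is $c_1>0$ with $\mathbb E|d_n(s)|\ge c_1/\sqrt n$ for large $n$.

Next, let $\mu_k$ be the expectation of the average of the four entries of $e_k$. Since $\max(x,y)=(x+y)/2+|x-y|/2$, (9) gives
$$(k+1)\mu_{k+1}=\big(k+\tfrac12\big)\mu_k+\tfrac18\sum_s\mathbb E|d_k(s)|.$$
In particular, $\mu_k\ge0$. Using $k+\frac12\ge\sqrt{k(k+1)}$, we find $c_2>0$ such that, for large $k$,
$$\sqrt{k+1}\,\mu_{k+1}\ge\sqrt k\,\mu_k+c_2/k.$$
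Summing gives $\mathbb EE_n\ge\mu_n\ge\frac12c_2\,n^{-1/2}\ln n$ for large $n$. The Paley–Zygmund inequality states that
$$\mathbb P\big(E_n\ge\tfrac12\mathbb EE_n\big)\ge\frac{(\mathbb EE_n)^2}{4\,\mathbb EE_n^2},$$
and by (8) the right side is bounded away from zero. $\square$

Without ties, the original rate is recovered.

**Proposition 2.** *Suppose $\gamma=1/2$ and each state $s$ has a unique optimal action $\pi(s)$. Then TTQL satisfies $\mathbb EE_n=O(\sqrt{(\ln n)/n})$, with a constant depending on the tasks and on $Q_1$. By Markov's inequality, the rate in (3) then holds at every fixed confidence level.*

*Proof.* If $\Delta=0$, the claim follows from (2), (4) and Lemma 1. Otherwise choose $\varepsilon\in(0,\Delta)$ smaller than half of every gap $Q^*(s,\pi(s))-Q^*(s,a)$ with $a\neq\pi(s)$. Define
$$(\Pi f)(s,a)=\sum_{s'}P(s'|s,a)f(s',\pi(s')),$$
$$\eta_k=T_kQ'_k-TQ'_k,\qquad h_k=TQ'_k-Q^*-\tfrac12\Pi e_k.$$
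The iterates and targets are bounded by $\max(\|Q_1\|,\|Q_{\rm src}\|,2)$, so the $\eta_k$ are uniformly bounded martingale differences.

By (2), $\|h_k\|\le E_k$. If $E_k\le\varepsilon$, then $Q'_k=Q_k$ and its greedy policy is $\pi$, so $h_k=0$. Hence $\|h_k\|\le E_k^2/\varepsilon$ in all cases.

The update reads $(k+1)e_{k+1}=(I+\frac1{2k}\Pi)\,ke_k+\eta_k+h_k$. Therefore
$$ne_n=A_0e_1+\sum_{k=1}^{n-1}A_k(\eta_k+h_k),\qquad A_k=\prod_{k<j<n}\Big(I+\frac{\Pi}{2j}\Big).$$
As $\Pi$ is a stochastic matrix, the operator norms satisfy $\|A_k\|\le\sqrt{n/k}$ for $k\ge1$, and $\|A_0\|\le\frac32\sqrt n$. By orthogonality of martingale differences, each coordinate of $\sum_kA_k\eta_k$ has second moment $O(n\ln n)$. By (8),
$$\mathbb E\Big\|\sum_kA_kh_k\Big\|\le\frac{\sqrt n}{\varepsilon}\sum_{k\ge1}k^{-1/2}\,\mathbb EE_k^2=O(\sqrt n).$$
Adding the three contributions and dividing by $n$ proves the claim. $\square$

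## Conclusion

The convergence theorem for TTQL follows from the summed inequality (4) and the two bounds on the target error that the safe condition provides. This proves the rates of Wang et al. for all parameters except $\gamma=1/2$, $\beta=1$. There their rate fails in general, and the same proof gives the sharp order $n^{-1/2}\ln n$. Like the original theorem, ours concerns the exact safe condition. We make no claim about the Bellman-error test that Wang et al. propose as a practical substitute.

## References

Azar, M. G.; Munos, R.; Ghavamzadeh, M.; and Kappen, H. J. 2011. Speedy Q-learning. In *Advances in Neural Information Processing Systems 24*.

Bravo, M., and Cominetti, R. 2024. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization* 62.

Chandak, S. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

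Chen, Z.; Maguluri, S. T.; Shakkottai, S.; and Shanmugam, K. 2020. Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874.

Devraj, A. M., and Meyn, S. P. 2020. Q-learning with uniformly bounded variance: Large discounting is not a barrier to fast learning. arXiv:2002.10301.

Even-Dar, E., and Mansour, Y. 2003. Learning rates for Q-learning. *Journal of Machine Learning Research* 5:1–25.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Li, G.; Cai, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2021. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

Szepesvári, C. 1997. The asymptotic convergence-rate of Q-learning. In *Advances in Neural Information Processing Systems 10*, 1064–1070.

Wainwright, M. J. 2019. Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

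Wang, Y.; Meng, Q.; Chen, W.; Liu, Y.; Ma, Z.-M.; and Liu, T.-Y. 2018. Target transfer Q-learning and its convergence analysis. arXiv:1809.08923. All statements and theorem numbers cited here refer to this version.

Watkins, C. J. C. H. 1989. *Learning from Delayed Rewards*. Ph.D. thesis, University of Cambridge.

Zhang, Y., and Xie, Q. 2026. Steady-state convergence of stochastic approximation. arXiv:2609.14922.
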